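# Limits of Exact Conic Reformulation in Kullback-Leibler Distributionally Robust Optimization with Independent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a linear expectation constraint, made robust over a Kullback-Leibler (KL) ball, can be written exactly as a conic program. The nominal distribution has independent, nonconstant components whose moment generating functions are finite near zero. For three or more steep components, and apart from a degenerate case in which the uncertainty set is a box, we show that a semidefinite reformulation exists if and only if every logarithmic moment generating function is algebraic. Second-order cones then suffice. If the moment generating functions are finite everywhere, this leaves only the normal distribution. We next admit exponential and power cones. For two or more components with piecewise log-linear densities, we show that a reformulation exists if and only if the radius of the ball is below an explicit threshold. The threshold is zero for uniform distributions and histograms. Thus the constraint with two uniform coefficients is given by an elementary convex formula, yet no finite combination of linear, second-order, semidefinite, exponential and power cones represents it.

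## 1 Introduction

Linear constraints with uncertain coefficients are a basic component of optimization models. Let $\xi\in\Re^k$ be the vector of coefficients, $P_0$ its nominal distribution, and $\eta>0$ the index of ambiguity. The worst-case expectation over the KL ball and the corresponding *robust counterpart* are

$$\rho_\eta(x)=\sup\{\mathrm E_P[\xi^Tx]: D(P\|P_0)\le\eta\},\qquad \mathcal C_\eta=\{(x,t):\rho_\eta(x)\le t\}.$$

Suppose that the $\xi_i$ are independent under $P_0$, with logarithmic moment generating functions $\Lambda_i$ finite near zero. Hu and Hong (2013) showed that

$$\rho_\eta(x)=\inf_{\alpha>0}\ \alpha\sum_{i=1}^k\Lambda_i(x_i/\alpha)+\alpha\eta. \tag{1}$$

They identified the resulting constraint with the Bernstein approximation of Nemirovski and Shapiro (2006) at risk level $e^{-\eta}$. The same quantity is the entropic value-at-risk of Ahmadi-Javid (2012). For a normal nominal distribution, Hu and Hong reduced (1) to a second-order cone constraint. In this paper we ask how far that last reduction can be extended.

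Several positive results are known. A nominal distribution with finite support leads to exponential cone programs (Kocuk 2020), and Chen and Sim (2025) used this cone for models with independent factors. The cones supported by current solvers are very expressive. Lubin et al. (2016) found that they cover all 333 convex instances of a standard benchmark library.

The negative results that we know of do not answer our question. Scheiderer (2018) found convex semialgebraic sets with no semidefinite representation. Fawzi (2019) showed that second-order cones cannot represent the $3\times3$ semidefinite cone, and Saunderson (2020) extended this obstruction to cones with short chains of faces, including the exponential cone. In the plane, however, every closed convex semialgebraic set is second-order cone representable (Scheiderer 2021). We know of no earlier proof that a planar convex set defined by polynomials and the real exponential function lies beyond all the standard cones taken together.

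We first consider second-order and semidefinite cones. For $k\ge3$ steep marginals, and outside a degenerate case, we show that either kind of representation exists exactly when every $\Lambda_i$ is algebraic (Theorem 1). Representability at a single value of $\eta$ already forces this conclusion.

We then add exponential and power cones. We develop a necessary condition and a sufficient condition for representability, neither of which is specific to KL divergence. For $k\ge2$ piecewise log-linear densities the two conditions match. The robust counterpart is representable exactly when no exponential tilt of a marginal within divergence $\eta$ has a density that is positive and constant on an interval (Theorem 2). Histograms therefore never admit a representation, while truncated exponential distributions admit one up to a sharp threshold.

The necessary condition combines the slack factorization of Yannakakis (1991) and Gouveia et al. (2013) with the differential algebra of Ax (1971). The closest idea we know is due to Jones et al. (2019), who used Ax's theorem to show that $(e^z-1)/z$ cannot be obtained near zero from the exponential function by nonsingular implicit definitions. A conic representation may be singular, so we need a further argument that uses convexity. The sufficient condition adapts the moment constructions of Lasserre (2009), Helton and Nie (2010) and Scheiderer (2021) to the exponential cone.

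Our results concern exact representation. They do not imply computational hardness, and they do not exclude accurate conic approximations, for instance by quadrature.

Section 2 sets up the problem. Section 3 treats second-order and semidefinite cones, and Section 4 treats exponential and power cones. Examples are given in Section 5 and conclusions in Section 6. Three proofs are deferred to the Appendix.

## 2 Robust Counterparts and Conic Representations

Let $M_i(s)=\mathrm E_{P_0}[e^{s\xi_i}]$ and $\Lambda_i=\log M_i$. The following assumption holds throughout.

**Assumption 1.** *Under $P_0$ the variables $\xi_1,\dots,\xi_k$ are independent and nonconstant, and each $M_i$ is finite near zero.*

Let $D_i$ be the interior of the domain of $\Lambda_i$, let $J_i=\Lambda_i'(D_i)$, and let $I_i$ be the convex conjugate of $\Lambda_i$. On $J_i$ the function $I_i$ is analytic, $I_i''>0$, and $I_i'$ is the inverse of $\Lambda_i'$. For $s\in D_i$, the tilt of the $i$th marginal by $e^{s\xi_i}/M_i(s)$ has KL divergence

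$$d_i(s)=s\Lambda_i'(s)-\Lambda_i(s)=I_i(\Lambda_i'(s))$$

from that marginal.

A marginal is *steep* if $|\Lambda_i'|\to\infty$ at each finite endpoint of $D_i$. This holds whenever the domain of $\Lambda_i$ is open, and in particular for bounded variables. For a steep marginal, $J_i$ is the interior of the convex hull of the support (Barndorff-Nielsen 1978, Chapter 9). Moreover, $I_i=+\infty$ outside the closure of $J_i$, and $I_i(v)=-\log P_0\{\xi_i=v\}$ at a finite endpoint $v$.

By Lagrangian duality, (1) is the support function of the compact convex set

$$\mathcal U_\eta=\Big\{\mu\in\Re^k:\ \sum_{i=1}^k I_i(\mu_i)\le\eta\Big\};$$

see also Ben-Tal et al. (2009, Chapter 4).

The *standard cones* are the polyhedral, second-order and positive semidefinite cones, together with the exponential and power cones

$$K_{\exp}=\mathrm{cl}\{(p,q,r):p>0,\ r\ge pe^{q/p}\},\qquad K_\gamma=\{(p,q,r):p,q\ge0,\ p^{1-\gamma}q^\gamma\ge|r|\},$$

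where $0<\gamma<1$. A set $S$ is *conic representable* if

$$S=\{y:\ Ay+Bw+a_0\in\mathcal K\text{ for some }w\}, \tag{2}$$

where $\mathcal K$ is a finite product of standard cones and the data are arbitrary real numbers. We also consider representations that use only some types of cones. Polyhedral factors are always allowed. The next lemma is standard, and its proof is recalled in the Appendix.

**Lemma 1.** *Fix the types of cones allowed.*

(a) *A nonempty representable set $S$ has a representation (2) in which every affine function $\ell$ that is nonnegative on $S$ satisfies $\ell(y)=\nu^T(Ay+Bw+a_0)$ identically in $(y,w)$, for some $\nu$ in the dual cone $\mathcal K^*$.*

(b) *$\mathcal C_\eta$ is representable if and only if $\mathcal U_\eta$ is.*

We will use the vectors $n(\varphi)=(\varphi-1,-1,e^{-\varphi})\in K_{\exp}^*$, which satisfy

$$n(\varphi)^T(1,\theta,e^\theta)=g(\theta-\varphi),\qquad g(\delta)=e^\delta-1-\delta. \tag{3}$$

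## 3 Second-Order Cone and Semidefinite Reformulations

An analytic function is *algebraic* if its graph lies in the zero set of a nonzero polynomial. On a connected open semialgebraic set, an analytic function is algebraic if and only if it is semialgebraic (Bochnak et al. 1998, Section 8.1). By the identity theorem, it suffices to check this near one point. We also use the Tarski-Seidenberg theorem, by which projections, derivatives and limits preserve semialgebraicity.

Suppose that the marginals are steep, and put $\bar\eta=\sum_i\sup_{J_i}I_i$. This number is infinite unless every marginal is bounded and has atoms at both ends of its support. If $\eta\ge\bar\eta$, then $\mathcal U_\eta$ is a box and $\mathcal C_\eta$ is polyhedral. The following theorem covers all other radii.

**Theorem 1.** *Suppose that $k\ge3$, all marginals are steep, and $0<\eta<\bar\eta$. The following are equivalent.*

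(a) *$\mathcal C_\eta$ is second-order cone representable.*

(b) *$\mathcal C_\eta$ is semidefinite representable.*

(c) *$\mathcal U_\eta$ is semialgebraic.*

(d) *Every $\Lambda_i$ is algebraic on $D_i$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 1. Under (d), the epigraph of each $I_i$ is a closed convex semialgebraic subset of the plane. Every such set is second-order cone representable (Scheiderer 2021). Hence so is $\mathcal U_\eta$, and (a) follows.

Assume (c). By symmetry it suffices to prove that $\Lambda_1$ is algebraic. Since $\eta<\bar\eta$, there are $\mu_i^\circ\in J_i$ with $I_i(\mu_i^\circ)>0$ and $\sum_iI_i(\mu_i^\circ)=\eta$. Then $I_i'(\mu_i^\circ)\ne0$ for every $i$. Intersect the boundary of $\mathcal U_\eta$ with a small box around $\mu^\circ$, and fix $\mu_i=\mu_i^\circ$ for $i>3$. This gives a semialgebraic surface

$$\Sigma:\quad I_1(\mu_1)+I_2(\mu_2)+I_3(\mu_3)=\text{constant},$$

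on which any two coordinates locally determine the third.

We first show that $I_1'$ is algebraic. Write $\Sigma$ as $\mu_3=Z(\mu_1,\mu_2)$. The ratio of the two partial derivatives of $Z$ is $I_1'(\mu_1)/I_2'(\mu_2)$. Fixing $\mu_2$ shows that $I_1'$ is semialgebraic near $\mu_1^\circ$. Thus $I_1'$ is algebraic on $J_1$, and its inverse $\Lambda_1'$ is algebraic on $D_1$.

We next show that $J_1$ is unbounded. Otherwise $\xi_1$ is bounded, by steepness, and $M_1$ is entire of exponential type. The meromorphic function $M_1'/M_1$ is algebraic, so it has finitely many poles, and $M_1$ has finitely many zeros. By Hadamard's theorem, $M_1(s)$ is a polynomial times $e^{as}$, with $a$ real. Since $|M_1|\le1$ on the imaginary axis, the polynomial is constant. Then $\xi_1$ is constant, a contradiction.

Replacing $\xi_1$ by $-\xi_1$ if necessary, we may assume that $J_1$ is unbounded above. The restriction $I$ of $I_1$ to $(\mathrm E_{P_0}\xi_1,\infty)$ is then an increasing bijection onto $(0,\infty)$. We may therefore choose $x_0=\mu_1^\circ$ in this interval. Define

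$$G(x,y)=I^{-1}\big(I(x)+I(y)-I(x_0)\big).$$

This function is analytic on $(x_0-\epsilon,\infty)^2$ for small $\epsilon>0$. Near $(x_0,x_0)$ it is determined by the existence of $u,v$ such that

$$(x,u,\mu_3^\circ)\in\Sigma,\qquad (y,\mu_2^\circ,v)\in\Sigma,\qquad (G(x,y),u,v)\in\Sigma.$$

Hence $G$ is semialgebraic near that point, and therefore on the whole square.

Fix $y>x_0$. For $x>x_0$, convexity gives

$$I'(x)\,(G(x,y)-x)\le I(y)-I(x_0)\le I'(G(x,y))\,(G(x,y)-x).$$

The first inequality shows that $G(x,y)-x$ stays bounded as $x\to\infty$. The positive semialgebraic function $I'$ is asymptotic to a multiple of a power of $x$, so $I'(G(x,y))/I'(x)\to1$. Consequently,

$$I(y)=I(x_0)+\lim_{x\to\infty}I'(x)\,(G(x,y)-x).$$

The right side is semialgebraic in $y$. Thus $I_1$ is algebraic, and so is $\Lambda_1(s)=s\Lambda_1'(s)-I_1(\Lambda_1'(s))$. □

Recovering an addition law such as $G$ from a surface is a classical device of web geometry; see also Elekes and Szabó (2012). The limit at infinity is what shows that $I$ itself is algebraic. Section 5.3 shows that this conclusion can fail without steepness.

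**Corollary 1.** *Suppose that $k\ge3$, every $M_i$ is finite on $\Re$, and $0<\eta<\bar\eta$. Then $\mathcal C_\eta$ is semidefinite representable if and only if every marginal is normal.*

*Proof.* Normal marginals satisfy (d). Conversely, let $\Lambda_i$ be algebraic. The entire function $M_i$ has no zeros, since continuing $\Lambda_i$ around a zero would produce infinitely many branches. Thus $\Lambda_i$ is entire and algebraic, hence a polynomial. By Marcinkiewicz's theorem (Lukacs 1970), its degree is at most two. □

Within this class, the second-order cone reformulation of Hu and Hong therefore extends to no other distribution.

## 4 Exponential and Power Cone Reformulations

For uniform marginals, $\mathcal U_\eta$ is defined by polynomials and the real exponential function. An argument based on definability, like the one in Section 3, cannot exclude a representation with exponential cones. We need an obstruction that uses the convexity of the representation.

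### 4.1 A Necessary Condition

Let $\mathcal O$ be the ring of real analytic functions of $\tau\in(0,\epsilon)$, and let $F$ be its field of fractions. A *derivation* is an $\Re$-linear map $\partial:F\to F$ that satisfies the product rule. The following lemma is essentially due to Ax (1971). We give the deduction in the Appendix.

**Lemma 2.** *For every $\tau_0\in(0,\epsilon)$ there is a derivation $\partial$ such that*

$$\partial e^\theta=e^\theta\big(\partial\theta+\theta'(\tau_0)\big)\qquad\text{for all }\theta\in\mathcal O. \tag{4}$$

Such a derivation respects every polynomial identity, but it violates the chain rule for exponentials by a constant. We show that the total effect of this violation on a conic representable set is bounded. We apply $\partial$ to vectors and matrices entrywise.

**Proposition 1.** *Let $S\subset\Re^k$ be conic representable. Let $y(\tau)$ and $s(\tau)$ be analytic near $\tau=0$, and suppose that $y(\tau)$ maximizes $s(\tau)^Ty$ over $S$ for small $\tau>0$. Then, for all sufficiently small $\epsilon$, every $\tau_0\in(0,\epsilon)$ and every derivation satisfying (4), the function $s^T\partial y$ is bounded on $(0,\epsilon)$.*

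*Proof.* Write second-order cones as sections of semidefinite cones, and take a representation as in Lemma 1(a). For each small $\tau>0$, choose $w(\tau)$ with

$$a(\tau):=Ay(\tau)+Bw(\tau)+a_0\in\mathcal K.$$

Also choose a multiplier $\nu(\tau)\in\mathcal K^*$ for the affine function $y\mapsto s(\tau)^T(y(\tau)-y)$.

These choices can be made analytic on $(0,\epsilon)$. Indeed, all the data are definable in $\Re_{\rm an,exp}$, the real field with restricted analytic functions and the exponential. This structure is o-minimal, and its definable functions of one variable are piecewise analytic (van den Dries and Miller 1994). It also has definable choice (van den Dries 1998, Chapter 6).

Let $a_j,\nu_j$ be the blocks belonging to the $j$th factor of $\mathcal K$. For $\sigma,\tau\in(0,\epsilon)$,

$$s(\sigma)^T\big(y(\sigma)-y(\tau)\big)=\sum_j\nu_j(\sigma)^Ta_j(\tau). \tag{5}$$

The left side is at most some constant $C$ and vanishes when $\sigma=\tau$. Each summand is nonnegative, so it has the same two properties. Since $A^T\nu=-s$ and $B^T\nu=0$, we also have

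$$-s^T\partial y=\sum_j\nu_j^T\partial a_j.$$

We bound each term. By o-minimality, after shrinking $\epsilon$, each factor falls into one of four cases on the whole interval.

*Case 1: $a_j(\tau)$ stays in the relative interior of one face.* Then every $\nu_j(\sigma)$ is orthogonal to that face. The vector $\partial a_j$ satisfies all the homogeneous real linear equations that $a_j$ satisfies, so $\nu_j^T\partial a_j=0$. This case includes all polyhedral factors.

*Case 2: the factor is a semidefinite cone.* Write $X,Y$ for the matrices $a_j,\nu_j$. Complementarity gives $XY=YX=0$. Applying $\partial$ to $XY=0$ and multiplying on the left by $Y$ gives $Y(\partial X)Y=0$. Over the field $F$ there is a matrix $Z$ with $Y=YZY$. Therefore

$$\mathrm{tr}(Y\partial X)=\mathrm{tr}\big(ZY(\partial X)Y\big)=0.$$

*Case 3: the factor is $K_\gamma$ and $a_j=p\,c(\theta)$, where $p>0$ and $c(\theta)=(1,e^\theta,\pm e^{\gamma\theta})$.* At each $\tau$, the nonnegative function $\nu_j^Tc(\cdot)$ vanishes at $\theta$. Hence $\nu_j$ is orthogonal to both $c(\theta)$ and $c'(\theta)$. By (4),

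$$\partial a_j=(\partial p)\,c(\theta)+p\big(\partial\theta+\theta'(\tau_0)\big)c'(\theta),$$

and again $\nu_j^T\partial a_j=0$.

*Case 4: the factor is $K_{\exp}$ and $a_j=p\,(1,\theta,e^\theta)$, where $p>0$ and $\theta$ is not constant.* Complementarity gives $\nu_j=\lambda\,n(\theta)$ with $\lambda\ge0$ analytic. By (4),

$$\nu_j^T\partial a_j=\theta'(\tau_0)\,\lambda p.$$

It remains to bound $\lambda p$, and we may assume $\lambda\not\equiv0$. By (3) and (5),

$$\lambda(\sigma)\,p(\tau)\,g\big(\theta(\tau)-\theta(\sigma)\big)\le C\qquad\text{for all }\sigma,\tau\in(0,\epsilon). \tag{6}$$

Choose two points $\sigma_1,\sigma_2$ at which $\lambda>0$ and $\theta$ takes different values, at distance $2\delta$ say. For any $\tau$, one of them satisfies $|\theta(\tau)-\theta(\sigma_l)|\ge\delta$. The function $g$ is bounded away from zero outside $(-\delta,\delta)$. Applying (6) to the pair $(\sigma_l,\tau)$ bounds $p(\tau)$, and applying it to $(\tau,\sigma_l)$ bounds $\lambda(\tau)$, both uniformly in $\tau$. □

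### 4.2 A Sufficient Condition

Call a function $f$ *regular* at $x_0$ if there are an analytic curve $z(x)\in\Re^N$ near $x_0$, with $z_1(x)=x$ and $z_2(x)=f(x)$, and polynomials $E_j,\theta_j$ for $j=1,\dots,N-1$, such that:

- $E_j=e^{\theta_j}$ along the curve;
- the gradients of the functions $h_j=\log E_j-\theta_j$ at $z(x_0)$ are linearly independent.

A polynomial equation $q=0$ has this form, with $E=1+q$ and $\theta=0$. The individual equations need not have any convexity property. The following proposition is proved in the Appendix.

**Proposition 2.** *Suppose that $f$ is regular and $f''>0$ at every point of a compact interval $V$. Then $\{(x,t):x\in V,\ t\ge f(x)\}$ is representable with second-order and exponential cones.*

### 4.3 The Threshold for Piecewise Log-Linear Densities

We now apply both conditions to moment generating functions of the form

$$M(s)=\sum_lR_l(s)e^{a_ls}, \tag{7}$$

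where the sum is finite, the $a_l$ are real, and the $R_l$ are real rational functions. To such an expression we attach

$$M^\sharp(s)=\sum_la_lR_l(s)e^{a_ls}.$$

Poles of the $R_l$ inside the domain of $M$ cancel in $M$, but they need not cancel in $M^\sharp$. For the uniform distribution on $[-1,1]$, we have $M(s)=\sinh(s)/s$ and $M^\sharp(s)=\cosh(s)/s$.

Suppose that $s_1^\circ\in D_1$ and $s_2^\circ\in D_2$ satisfy $d_1(s_1^\circ)+d_2(s_2^\circ)=\eta$. Since $\eta>0$ and $d_i'(s)=s\Lambda_i''(s)$, the level set $d_1+d_2=\eta$ near this point is an analytic curve $(s_1(\tau),s_2(\tau))$ with $s_i(0)=s_i^\circ$. Neither coordinate is constant, since otherwise both would be. For small $\epsilon$, neither $s_i'$ vanishes on $(0,\epsilon)$.

**Lemma 3.** *Suppose that $M_1$ and $M_2$ have the form (7) and that $\mathcal C_\eta$ is conic representable. Then, for all sufficiently small $\epsilon$ and every $\tau_0\in(0,\epsilon)$, the function*

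$$\sum_{i=1}^2s_i'(\tau_0)\,\frac{M_i^\sharp(s_i(\tau))}{M_i(s_i(\tau))} \tag{8}$$

*is bounded on $(0,\epsilon)$.*

*Proof.* Put $s_i=0$ for $i>2$, and $y_i=\Lambda_i'(s_i)$ for all $i$. Then $\sum_iI_i(y_i)=\eta$ and $s$ is the gradient of $\sum_iI_i$ at $y$. Hence $y$ maximizes $s^T\mu$ over $\mathcal U_\eta$. Take $\partial$ from Lemma 2. By Lemma 1 and Proposition 1, $s^T\partial y$ is bounded.

Applying $\partial$ to $\sum_i(s_iy_i-\Lambda_i(s_i))=\eta$ gives

$$s^T\partial y=\sum_{i=1}^2\big(\partial[\Lambda_i(s_i)]-\Lambda_i'(s_i)\,\partial s_i\big).$$

We compute $\partial[M_i(s_i)]$ from (4) in two ways, using (7) and using $M_i=e^{\Lambda_i}$:

$$M_i'(s_i)\,\partial s_i+s_i'(\tau_0)M_i^\sharp(s_i)=M_i(s_i)\big(\partial[\Lambda_i(s_i)]+(\Lambda_i\circ s_i)'(\tau_0)\big).$$

It follows that $s^T\partial y$ differs from (8) by a constant. □

A density is *piecewise log-linear* if it has the form $ce^{bz}$ on each of finitely many disjoint intervals and vanishes elsewhere. The intervals may be unbounded, and the constants $c>0$ and $b$ depend on the interval. Examples include histograms, truncated exponential distributions, and the log-concave maximum likelihood estimate from a univariate sample (Dümbgen and Rufibach 2009).

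Tilting by $s=-b$ makes a piece of slope $b$ flat. With $\min\emptyset=\infty$, define

$$\eta^*=\min\{d_i(-b):\ 1\le i\le k,\ b\text{ is the slope on a bounded piece of marginal }i,\ -b\in D_i\}.$$

**Theorem 2.** *Suppose that $k\ge2$, every marginal has a piecewise log-linear density, and $\eta>0$.*

(a) *If $\eta<\eta^*$, then $\mathcal C_\eta$ is representable with second-order and exponential cones.*

(b) *If $\eta\ge\eta^*$, then $\mathcal C_\eta$ is not conic representable.*

*Proof.* A piece $(u,v)$ contributes

$$c\,\frac{e^{(s+b)v}-e^{(s+b)u}}{s+b}\ \text{ to }M_i,\qquad c\,\frac{ve^{(s+b)v}-ue^{(s+b)u}}{s+b}\ \text{ to }M_i^\sharp, \tag{9}$$

where the term for an infinite endpoint is omitted. Thus $M_i$ has the form (7). The finite endpoints of $D_i$ come from the unbounded pieces, and $M_i$ tends to infinity there. Each marginal is therefore steep. It has no atoms, so $I_i$ tends to infinity at both ends of $J_i$. In particular, $d_i$ takes every value in $[0,\infty)$.

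We first prove (b). After relabeling, the first marginal has a bounded piece for which $s_1^\circ=-b\in D_1$ and $d_1(s_1^\circ)\le\eta$. Choose $s_2^\circ$ with $d_2(s_2^\circ)=\eta-d_1(s_1^\circ)$.

By (9), each bounded piece gives $M_i^\sharp$ a simple pole with residue $c(v-u)>0$. Hence $s_1^\circ$ is a pole of $M_1^\sharp$, and every pole of $M_i^\sharp$ in $D_i$ is simple with positive residue. On $(0,\epsilon)$, the difference $s_i(\tau)-s_i^\circ$ has the same sign as $s_i'(\tau_0)$. As $\tau\downarrow0$, the first term of (8) therefore tends to $+\infty$. The second either is bounded or also tends to $+\infty$. Lemma 3 now excludes a representation.

We next prove (a). The set $V_i=\{I_i\le\eta\}$ is a compact interval in $J_i$, and

$$\mathcal U_\eta=\Big\{\mu:\ \mu_i\in V_i,\ t_i\ge I_i(\mu_i),\ \sum_it_i\le\eta\ \text{ for some }t\Big\}.$$

By Proposition 2 and Lemma 1, it suffices to show that $I_i$ is regular on $V_i$. For $\mu\in V_i$, the tilt $s=I_i'(\mu)$ satisfies $d_i(s)\le\eta<\eta^*$. Hence the product $q(s)$ of the denominators in (9) is nonzero.

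Consider the following equations in the variables $\mu,t,s,u$ and $v_l$:

$$uq(s)=1,\qquad v_l=e^{a_ls},\qquad \mu\sum_lR_lv_l=\sum_l(R_l'+a_lR_l)v_l,\qquad \sum_lR_lv_l=e^{s\mu-t}.$$

Here $R_l$ and $R_l'$ are written as polynomials in $(s,u)$. There is one fewer equation than variables, and the equations hold along the curve with $t=I_i(\mu)$ and $s=I_i'(\mu)$.

Take a solution of the linearized equations with $d\mu=0$. The first two groups determine $du$ and $dv_l$ from $ds$. The third equation then gives $\Lambda_i''(s)\,ds=0$, so $ds=0$, and the fourth gives $dt=0$. The gradients are therefore independent, which proves regularity. □

The representation in (a) has one block for each marginal. For identically distributed marginals and fixed $\eta$, its size is linear in $k$.

## 5 Examples and Special Cases

### 5.1 Uniform and Truncated Exponential Distributions

For a histogram, every slope is zero and $\eta^*=0$. In particular, with two or more uniform coefficients, neither the robust counterpart nor the Bernstein approximation is conic representable, for any $\eta>0$.

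If each marginal has density proportional to $e^{-\lambda z}$ on $[0,1]$, the flat tilt is the uniform distribution, and

$$\eta^*=\log\frac{\sinh(\lambda/2)}{\lambda/2}.$$

For $\lambda=2$ and $k\ge2$, a conic reformulation exists exactly when $\eta<\log\sinh1\approx0.161$.

### 5.2 Piecewise Polynomial Densities

**Corollary 2.** *Suppose that each of two marginals is a histogram, a polynomial density on a bounded interval, or a compactly supported piecewise linear density that is continuous on $\Re$. Then $\mathcal C_\eta$ is not conic representable for any $\eta>0$, whatever the other marginals are.*

*Proof.* Label these marginals 1 and 2. For a polynomial $p$, put

$$\Psi_p(z,s)=e^{sz}\sum_{m\ge0}(-1)^mp^{(m)}(z)\,s^{-m-1}.$$

Then $\Psi_p(v,s)-\Psi_p(u,s)=\int_u^vp(z)e^{sz}\,dz$, which is entire in $s$. So $M_1$ and $M_2$ have the form (7), with poles of the $R_l$ only at zero, and the principal part of $\Psi_p(z,\cdot)$ at zero is $\Psi_p(0,\cdot)$ for every $z$.

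Suppose that the first density equals $p_j$ on $(u_j,v_j)$. The principal part of $M_1^\sharp$ is then $\Psi_{\bar p}(0,\cdot)$, where $\bar p=\sum_j(v_j-u_j)p_j$. Clearly $\bar p\ne0$ in the first two cases. In the third, $\bar p(0)=\int(p-zp')\,dz=2$, where $p$ is the density.

Take $s_1^\circ=0$, and take $s_2^\circ\ne0$ with $d_2(s_2^\circ)=\eta$. The first term of (8) is unbounded and the second is bounded, so Lemma 3 applies. □

Table 1 collects some common distributions. The first row follows from the usual formulas for $\Lambda_i$, which are algebraic and steep. The positive entry in the second row is the known representation of $I_i$ by relative entropies and logarithms.

Table 1: Exact Representability for $k\ge3$ Identical Marginals and $0<\eta<\bar\eta$

| Marginal | Second-order or semidefinite cones | All standard cones |
|---|---|---|
| normal, inverse Gaussian, normal inverse Gaussian, compound Poisson with exponential claims | yes | yes |
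| finite support, Poisson, gamma | no | yes |
| truncated exponential | no | if and only if $\eta<\eta^*$ |
| uniform, histogram, triangular, beta with integer parameters | no | no |

### 5.3 The Role of Steepness

Steepness cannot be dropped from Theorem 1. For $|s|\le1$, let

$$\Lambda(s)=-\frac1\pi\int_0^1\log(1-s^2z^2)\,\frac{\sqrt{1-z^2}}{z^2}\,dz.$$

This is a positive mixture of the logarithmic moment generating functions of Laplace distributions, with finite total variance. It therefore belongs to an infinitely divisible distribution. The Stieltjes transform of the semicircle law gives $\Lambda'(s)=s/(1+\sqrt{1-s^2})$, so this distribution is not steep. Inverting $\Lambda'$ gives $I(\mu)=\log(1+\mu^2)$ for $|\mu|\le1$. In particular, $\Lambda$ is not algebraic.

Give every marginal this distribution, and let $\eta<\log2$. Then

$$\mathcal U_\eta=\Big\{\mu:\prod_i(1+\mu_i^2)\le e^\eta\Big\}.$$

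Choose an integer $m$ with $e^\eta-1\le m/(m+2)$. The function $(1+\mu^2)^{-1/m}$ is concave where $\mu^2\le m/(m+2)$, and $\mathcal U_\eta$ is described by

$$\mu_i^2\le \frac m{m+2},\qquad 0\le v_i\le(1+\mu_i^2)^{-1/m},\qquad\prod_iv_i\ge e^{-\eta/m}.$$

These constraints consist of planar convex semialgebraic sets and one bound on a geometric mean. Hence $\mathcal C_\eta$ is second-order cone representable for every $k$.

### 5.4 The Logarithmic Mean

Proposition 1 also applies outside robust optimization. Consider the concave function $f(x)=(x-1)/\log x$, with $f(1)=1$, whose conic representability we recall being asked about on the MOSEK developers' blog. Take $x=1+\tau$, $y=(x,f(x))$ and $s=(-f'(x),1)$. Applying (4) to $\theta=\log x$ gives

$$s^T\partial y=\frac{\tau}{(1+\tau_0)\log^2(1+\tau)},$$

which is unbounded. So the hypograph of the logarithmic mean is not conic representable.

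## 6 Conclusions

We have determined when the KL robust counterpart of a linear constraint is a second-order cone or semidefinite program, for three or more independent steep marginals. For two or more independent piecewise log-linear marginals, we have found the exact range of radii in which the standard cones suffice. That range is empty for the uniform distribution.

We have not settled Theorem 1 for $k=2$. Nor have we characterized exponential cone representability for arbitrary marginals, since Propositions 1 and 2 need not match outside the class of Theorem 2.

## A Appendix

### A.1 Proof of Lemma 1

Add the constraint $1\ge0$ to (2). Replace each factor of $\mathcal K$ by its smallest face containing all feasible values of that block. Proper faces of second-order, exponential and power cones are polyhedral, and faces of semidefinite cones are isomorphic to semidefinite cones. So no new type of cone appears.

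By averaging feasible points, we obtain one whose image lies in the relative interior of the new product. The conic duality theorem then gives the identity in (a) up to a nonnegative constant. The added constraint absorbs this constant.

The dual of each standard cone is linearly isomorphic to a cone of the same type. By (a), the set of affine functions that are nonnegative on $S$ is therefore representable. Now $\mathcal C_\eta$ consists of the $(x,t)$ with $t-x^T\mu\ge0$ on $\mathcal U_\eta$, and $\mathcal U_\eta$ consists of the $\mu$ for which the same inequality holds on $\mathcal C_\eta$. This proves (b). □

### A.2 Proof of Lemma 2

Let $d:F\to\Omega$ be the universal derivation into the $F$-vector space of Kähler differentials over $\Re$. Derivations of $F$ are the compositions of $d$ with $F$-linear functionals on $\Omega$. We use the following result (Ax 1971; Rosenlicht 1976, Proposition 4).

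*If $\gamma_l\in\Re$ are linearly independent over $\mathbb Q$, $u_l\in F\setminus\{0\}$, $v\in F$, and $\sum_l\gamma_l\,du_l/u_l+dv=0$, then every $u_l$ is algebraic over $\Re$.*

In our field, such elements are constants.

For $\theta\in\mathcal O$, put $\omega_\theta=e^{-\theta}d(e^\theta)-d\theta$. The map $\theta\mapsto\omega_\theta$ is $\mathbb Q$-linear and vanishes on constants. We claim that if $\theta_1,\dots,\theta_m$ are $\mathbb Q$-independent modulo constants, then the $\omega_{\theta_j}$ are $F$-independent.

Suppose not, and take a shortest relation $\sum_jc_j\omega_{\theta_j}=0$ with one coefficient equal to 1. Ordinary differentiation induces the Lie derivative $u\,dv\mapsto u'\,dv+u\,d(v')$ on $\Omega$, which annihilates every $\omega_\theta$. Applying it gives the shorter relation $\sum_jc_j'\omega_{\theta_j}=0$. So all $c_j$ are constants.

Write $c_j=\sum_ln_{jl}\gamma_l$ with integers $n_{jl}$ and $\mathbb Q$-independent reals $\gamma_l$. Apply the quoted result to $u_l=\exp(\sum_jn_{jl}\theta_j)$ and $v=-\sum_jc_j\theta_j$. Every $\sum_jn_{jl}\theta_j$ is then constant, so all $n_{jl}$ vanish. This contradiction proves the claim.

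Choose a $\mathbb Q$-basis of $\mathcal O/\Re$. By the claim, some $F$-linear functional sends $\omega_\theta$ to $\theta'(\tau_0)$ for each basis element, and hence for every $\theta\in\mathcal O$. Its composition with $d$ satisfies (4). □

### A.3 Proof of Proposition 2

It suffices to represent the epigraph over a small closed interval around each point of $V$. Indeed, we can then divide $V$ at points $c_0<\dots<c_m$ into intervals on which the epigraph is representable. By convexity,

$$f(x)=\min\Big\{f(c_0)+\sum_l\big(f(u_l)-f(c_{l-1})\big):\ u_l\in[c_{l-1},c_l],\ x=c_0+\sum_l(u_l-c_{l-1})\Big\}.$$

Fix $x_0$ and put $z^\circ=z(x_0)$. For $r$ near $x_0$, let

$$\ell_r(z)=z_2-f(r)-f'(r)(z_1-r),\qquad\varphi_j(r)=\theta_j(z(r)).$$

The gradients $\nabla h_j(z(r))$ form a basis of the orthogonal complement of $z'(r)$, and this complement contains $\nabla\ell_r$. Hence $\nabla\ell_r=\sum_j\lambda_j(r)\nabla h_j(z(r))$ with continuous $\lambda_j$.

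*Step 1: reducing the curvature of the exponentials.* We may assume that

$$\sum_j\big(|\lambda_j(x_0)|+2\big)\varphi_j'(x_0)^2<f''(x_0). \tag{10}$$

To arrange this, take a large integer $q$ and new variables $v_j$. Replace the $j$th equation by $v_j=e^{\theta_j/q}$ and the polynomial equation $E_j=v_j^q$. The gradients remain independent. The first new equation has multiplier $q\lambda_j$ and exponent $\theta_j/q$, and the second has exponent zero. The left side of (10) thus becomes $O(1/q)$.

*Step 2: an augmented Lagrangian.* Put $b_j(z)=\nabla h_j(z^\circ)^T(z-z^\circ)$. For a constant $\kappa>0$, define

$$w_j^+=1-\kappa b_j,\qquad w_j^-=\frac{E_j}{E_j(z^\circ)}(1+\kappa b_j),\qquad T_j^\pm=w_j^\pm\,\big(1,\pm\theta_j,E_j^{\pm1}\big).$$

The entries of $T_j^\pm$ are polynomials, and $T_j^\pm(z(x))\in K_{\exp}$ for $x$ near $x_0$. Let

$$m_j^\pm(r)=\frac{1+\max\{\pm\lambda_j(r),0\}}{w_j^\pm(z(r))}>0,$$

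and define the polynomial

$$Q_r(z)=\ell_r(z)-\sum_{j,\pm}m_j^\pm(r)\;n(\pm\varphi_j(r))^TT_j^\pm(z). \tag{11}$$

At $z(r)$, the polynomial $n(\pm\varphi_j(r))^TT_j^\pm$ vanishes and has gradient $\pm w_j^\pm\nabla h_j$. Hence $Q_r$ and its gradient vanish at $z(r)$. The product rule gives

$$\nabla^2Q_{x_0}(z^\circ)=H+2\kappa\sum_j\big(|\lambda_j(x_0)|+2\big)\nabla h_j(z^\circ)\nabla h_j(z^\circ)^T,$$

where $H$ does not depend on $\kappa$. The second term is positive semidefinite, with kernel spanned by $z'(x_0)$. By (3) and (10),

$$z'(x_0)^THz'(x_0)=\frac{d^2}{dx^2}Q_{x_0}(z(x))\Big|_{x=x_0}=f''(x_0)-\sum_j\big(|\lambda_j(x_0)|+2\big)\varphi_j'(x_0)^2>0.$$

As in the theory of augmented Lagrangians (Finsler's lemma), the Hessian is therefore positive definite for large $\kappa$. Fix such a $\kappa$.

*Step 3: a certificate from a finite list.* Choose affine coordinates $\zeta$, centered at $z^\circ$, in which this Hessian is twice the identity. Let $\zeta(r)$ be the coordinates of $z(r)$, and put $y=\zeta-\zeta(r)$. For any $\delta>0$, Taylor's formula with integral remainder gives

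$$Q_r=|y|^2+\sum_{\beta,i,l}B_{\beta il}(r)\,(\zeta/\delta)^\beta\,y_iy_l,$$

where $\beta$ ranges over a fixed finite set of multi-indices that includes zero. The coefficients with $\beta=0$ tend to zero as $r\to x_0$, and the others are $O(\delta)$ uniformly for $r$ near $x_0$.

Choose $\delta$, and then a closed interval $V_0$ around $x_0$, so that for all $r\in V_0$,

$$\sum_{\beta,i,l}|B_{\beta il}(r)|\le1,\qquad \|\zeta(r)\|_\infty\le\delta,\qquad w_j^\pm(z(r))>0.$$

We apply the diagonal dominance identity

$$u\,y_iy_l+\tfrac12(y_i^2+y_l^2)=\tfrac14(1+u)(y_i+y_l)^2+\tfrac14(1-u)(y_i-y_l)^2$$

with $u=\pm(\zeta/\delta)^\beta$. It shows that, for $r\in V_0$, $Q_r$ is a nonnegative combination of polynomials

$$p\,(\psi-c)^2,\qquad p\in\{1\pm(\zeta/\delta)^\beta\},\quad\psi\in\{\zeta_i\pm\zeta_l\},\quad c\in\Re.$$

The finite list of pairs $(p,\psi)$ does not depend on $r$.

*Step 4: the representation.* Consider linear functionals $L$ on the polynomials of a sufficiently large fixed degree, subject to

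$$L(1)=1,\qquad L(z_1)\in V_0,\qquad L(T_j^\pm)\in K_{\exp},\qquad\begin{pmatrix}L(p)&L(p\psi)\\L(p\psi)&L(p\psi^2)\end{pmatrix}\succeq0$$

for all $j$ and all pairs $(p,\psi)$. The matrix inequalities are second-order cone constraints. Evaluation at $z(x)$ is feasible for every $x\in V_0$.

Conversely, let $L$ be feasible and put $r=L(z_1)$. Step 3 gives $L(Q_r)\ge0$. Since $n(\pm\varphi_j(r))\in K_{\exp}^*$, equation (11) gives $L(z_2)-f(r)=L(\ell_r)\ge0$. The epigraph of $f$ over $V_0$ is therefore

$$\{(x,t):\ x=L(z_1),\ t\ge L(z_2)\text{ for some feasible }L\}.\qquad\square$$
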